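\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title[Exact Sums-of-Squares for Optimal Control]{Exact Sums-of-Squares for Optimal Control\\ with Non-Smooth Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

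\begin{document}

\begin{abstract}
The Hamiltonian of a control-affine problem with a cost strongly convex in its $p$ controls is known to be a sum of $p$ smooth squares, if the value function is smooth and the controls do not saturate. We remove both assumptions by replacing the value function with another optimal subsolution of the Hamilton-Jacobi-Bellman equation. Without saturation, $p+1$ squares suffice. This number is optimal, and so is the set on which the squares are smooth. With saturation, an exact weighted representation exists for an open set of initial states of full measure. It is smooth in the state and the control, and has optimal regularity in time. In the unsaturated case, we deduce a high-order convergence rate for kernel sums-of-squares in the presence of shocks.
\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem (OCP) can be written as a linear program over the subsolutions of its Hamilton-Jacobi-Bellman (HJB) equation~\cite{vinter}. The constraint of this program is that a function of time, state and control, called the Hamiltonian, be non-negative. It becomes tractable if one asks instead for a sum-of-squares (SoS), of polynomials~\cite{lhpt} or of functions in a reproducing kernel Hilbert space (RKHS)~\cite{bcrb}. One then needs to know whether some optimal subsolution satisfies the stronger constraint.

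Berthier, Carpentier, Rudi and Bach~\cite[Theorem~1]{bcrb} answer this question for control-affine systems with a cost strongly convex in the control. They assume that the value function is smooth, and they work in the region where the optimal control does not saturate. Smooth data guarantee neither property: value functions develop shocks, and bounds on the controls are often reached.

In this paper, we obtain exact representations without these two assumptions. Optimality only determines a subsolution along the optimal trajectories, and we use the freedom that remains elsewhere. After some background in Section~\ref{background}, we show in Section~\ref{exact} that \textit{one additional square} removes all the singularities that the optimal trajectories do not visit (Theorem~\ref{thm:glue}). For unsaturated problems, this gives a representation with the least possible number of squares and the smallest possible singular set, for any compactly supported initial distribution (Theorem~\ref{thm:main}). For saturated problems, we obtain a representation from almost every initial state, with no assumption on the switching structure (Theorem~\ref{thm:sat}). Section~\ref{sampling} derives a convergence rate for the subsampled problem, a question left open in~\cite{bcrb}.

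\section{Background}
\label{background}

We fix the setting, and then recall the two lines of work on which we build.

\subsection{Optimal Subsolutions of HJB}

Let $Z:=[0,T]\times\Rr^d$, and let $\cU\subset\Rr^p$ be compact and convex, with non-empty interior. Open subsets of $Z$ are relatively open, and derivatives of $C^k$ functions are continuous up to the boundaries of $Z$ and $\cU$. Throughout, $s\in\{1,2,\dots,\infty\}$. The value function is
\[
V^*(t_0,x_0):=\inf_{u(\cdot)}\int_{t_0}^T L(t,x(t),u(t))\dd t+M(x(T)),\qquad \dot x=f(t,x,u),\quad x(t_0)=x_0,
\]
where controls are measurable with values in $\cU$. We use two conditions on the data.
\begin{itemize}
\item[(A$_k$)] $f$, $L$ and $\nabla M$ are $C^k$ near $Z\times\cU$. They and their first derivatives are bounded on $Z\times\cU$.
\item[(B)] $f(t,x,u)=g(t,x)+B(t,x)u$, and $\nabla_u^2L\succeq\rho I$ for some $\rho>0$.
\end{itemize}
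If the trajectories of interest stay in a compact set, the bounds are obtained by truncating the data away from that set. Under (A$_1$), $V^*$ is Lipschitz.

The Hamiltonian of a function $V$ is
\[
H_V(t,x,u):=\partial_tV(t,x)+L(t,x,u)+\nabla V(t,x)^\top f(t,x,u),
\]
and we write $H^*:=H_{V^*}$. A \textit{subsolution} is a locally Lipschitz function $V$ with $V(T,\cdot)=M$ and $H_V\geq0$ for almost every $(t,x)$ and all $u$. For instance, $V^*$ is a subsolution. By mollification, the inequality $H_V\geq 0$ implies that along every trajectory,
\begin{equation}\label{dp}
V(t_1,x(t_1))\leq\int_{t_1}^{t_2}L\dd t+V(t_2,x(t_2)),\qquad t_1\leq t_2.
\end{equation}
In particular, every subsolution lies below $V^*$. Given a probability measure $\mu_0$ with compact support~$S$, we consider the problem
\begin{equation}\label{P}\tag{P}
\sup\Big\{\int V(0,x)\dd\mu_0(x)\ \Big|\ V\text{ is a subsolution}\Big\}.
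\end{equation}
Its value is $v^*:=\int V^*(0,x)\dd\mu_0(x)$, and we call its maximizers \textit{optimal subsolutions}.

Let $K\subset Z$ be the set of limits of points $(t_n,x_n(t_n))$, where $x_n$ is an $\e_n$-optimal trajectory starting in $\{0\}\times S$ and $\e_n\to0$. This set is compact and contains $\{0\}\times S$. Under~(B), weak compactness of the controls shows that optimal trajectories exist, and that $K$ is the union of the graphs of those starting in $\{0\}\times S$. If $V$ satisfies~\eqref{dp} and equals $V^*$ on $\{0\}\times S$, then $V\geq V^*-\e_n$ along~$x_n$. Hence
\begin{equation}\label{contact}
\text{a subsolution is optimal if and only if it equals $V^*$ on $K$.}
\end{equation}

\subsection{Sums-of-Squares for a Smooth Value Function}

Let $\cH$ be an RKHS with feature map~$\Phi$. The kernel SoS problem of~\cite{bcrb} replaces $H_V\geq0$ by $H_V=\langle\Phi,\cA\Phi\rangle$, where $\cA$ is a positive semi-definite operator. An identity $H_V=\sum_jw_j^2$ with $w_j\in\cH$ provides such an operator, namely $\cA=\sum_jw_j\otimes w_j$. Nearly optimal pairs $(V,\cA)$ are easy to find, since a smooth positive function is a smooth square, but their norms may blow up. We look for an optimal pair, whose norms then control the error due to subsampling~\cite{rmb}.

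Assume (B). Suppose that, on an open set, $\nabla V^*$, $B$, $\nabla_uL$ and $\nabla^2_uL$ are $C^s$, and that the minimizer $u^*(t,x)$ of $H^*(t,x,\cdot)$ lies in $\Int\cU$. Theorem~1 of~\cite{bcrb} writes $H^*$ there as a sum of $p$ squares of $C^s$ functions, through Taylor's formula:
\begin{equation}\label{taylor}
H^*=\big|R^{1/2}(u-u^*)\big|^2,\qquad R:=\int_0^1(1-\tau)\nabla_u^2L\big(t,x,u^*+\tau(u-u^*)\big)\dd\tau\succeq\frac\rho2I.
\end{equation}
Marteau-Ferey, Bach and Rudi~\cite{mbr} have since decomposed any smooth non-negative function whose zeros form a manifold with non-degenerate normal Hessian. Neither result applies across a shock, where $H^*$ is in general discontinuous. Regularity of $V^*$ remains an obstacle for more recent kernel methods. It is assumed for the rate in~\cite[Theorem~3.22]{hv}, and its absence is the reason why the convergence of the dual method of~\cite{bkb} is only asymptotic (see Remark~4 there).

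\subsection{Regular Points and Smooth Subsolutions}

We call $(t,x)$ \textit{regular} if $V^*(t,\cdot)$ has a proximal subgradient at $x$, that is, if for some $\pi\in\Rr^d$, some $C>0$ and all small $\xi$,
\begin{equation}\label{prox}
V^*(t,x+\xi)\geq V^*(t,x)+\pi^\top\xi-C|\xi|^2.
\end{equation}
Under (A$_2$), $V^*(t,\cdot)$ is locally semiconcave~\cite{cs}. By Alexandrov's theorem, for each $t$, the point $(t,x)$ is then regular for almost every $x$. Cannarsa and Frankowska~\cite{cf} found that~\eqref{prox} forces local smoothness of $V^*$ in the calculus of variations; see~\cite{cfs,bb} for control systems. We will prove the version that we need, which also covers the merely Lipschitz extremal flows created by saturation.

Subsolutions that are more regular than the solution are familiar in weak KAM theory. Fathi and Siconolfi~\cite{fs} build $C^1$ critical subsolutions that are strict outside the Aubry set, and Bernard~\cite{bernard} builds smooth ones when that set consists of finitely many hyperbolic orbits. Here $K$ plays the role of the Aubry set. From this theory we borrow three devices: perturbing the cost, combining countably many subsolutions, and smoothing where the inequality is strict. Our additional task is to keep a square root of the slack smooth up to~$K$.

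\section{Exact Sum-of-Squares Representations}
\label{exact}

We first give a general reduction, and then treat unsaturated and saturated controls in turn. The proofs are in the appendices.

\subsection{Reduction to a Neighborhood of the Optimal Trajectories}

Our first result needs neither affine dynamics nor a convex cost.

\begin{theorem}\label{thm:glue}
Assume \textnormal{(A$_s$)}. Let $\cO\subset Z$ be an open set on which $V^*$ is $C^{s+1}$, and let $Z':=\cO\cup(Z\setminus K)$. Then there exist an optimal subsolution $V$, of class $C^{s+1}$ on $Z'$, and functions $\chi\in C^s(Z')$ and $w_0\in C^s(Z'\times\cU)$ such that
\[
H_V=\chi^2H^*+w_0^2\qquad\text{on }Z'\times\cU.
\]
The function $\chi$ vanishes near $Z'\setminus\cO$ and equals $1$ on $K\cap\cO$. The function $w_0$ vanishes exactly on $(K\cap\cO)\times\cU$.
\end{theorem}

When $K\subset\cO$, we have $Z'=Z$. A decomposition of $H^*$ near the optimal trajectories, such as those of~\cite{bcrb,mbr}, thus yields a global one with one more square, whatever $V^*$ does elsewhere.

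\subsection{Case 1: Unsaturated Controls}

Under (A$_3$) and (B), optimal controls have continuous representatives, which we always use. The next theorem makes no regularity assumption on $V^*$.

\begin{theorem}\label{thm:main}
Assume that:

\noindent$\bullet$ the data satisfy \textnormal{(A$_{s+2}$)} and \textnormal{(B)};

\noindent$\bullet$ the optimal controls from $\{0\}\times S$ take their values in $\Int\cU$.

\noindent Then the set $\Gamma$ of non-regular points of $K$ is compact. There exist an optimal subsolution $V$, of class $C^{s+1}$ on $Z\setminus\Gamma$, and $p+1$ functions $w_j\in C^s((Z\setminus\Gamma)\times\cU)$ such that
\[
H_V=\sum_{j=0}^pw_j^2\qquad\text{on }(Z\setminus\Gamma)\times\cU.
\]
Moreover:
\begin{enumerate}
\item[(i)] $\Gamma$ is empty if and only if $(0,x)$ is regular for all $x\in S$.
\item[(ii)] For any $S$, we have $\Gamma\subset\{0\}\times S$ if the data are real-analytic near $K\times\cU$. The same holds if the linearization of the dynamics along each optimal trajectory from $\{0\}\times S$ is controllable on $[0,t]$ for all $t>0$.
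\item[(iii)] If $(t,x)\in\Gamma$, there is no optimal subsolution $W$ such that $W(t,\cdot)$ is $C^{1,1}$ near $x$.
\end{enumerate}
\end{theorem}

The condition in~(i) holds almost surely when $S$ is a finite sample from a density. The representation is then valid on all of $Z\times\cU$. When $S$ does meet a shock, (ii) says that all singularities can be confined to the initial time. Its controllability condition holds, for example, if $B$ has rank~$d$, and for fully actuated mechanical systems. By~(iii), the set $\Gamma$ cannot be made smaller. In particular, if~\eqref{P} has any $C^{1,1}$ maximizer, then it has one whose Hamiltonian is everywhere a sum of $p+1$ squares of $C^s$ functions.

The number of squares cannot be reduced either.

\begin{proposition}\label{prop:p}
Assume \textnormal{(A$_3$)} and \textnormal{(B)}, and that the optimal controls from all points of $Z$ stay in a fixed compact subset of $\Int\cU$. Let $V$ be an optimal subsolution. Suppose that, for $t>0$, $V$ is $C^2$ and $H_V$ is a sum of $p$ squares of $C^1$ functions. Then $V=V^*$.
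\end{proposition}

In this class of problems, $p$ squares are therefore impossible as soon as $V^*$ fails to be $C^2$ at some point with $t>0$.

\textit{Example~1:} Let $d=p=1$, $T=2$, $\cU=[-2,2]$, $f=u$, $L=u^2/2$ and $M=\cos x$, and let $\mu_0$ be uniform on $[-1,1]$. Optimal controls are constant and equal to $\sin y$, where $y$ is the final state, and
\[
V^*(t,x)=\min_y\ \cos y+\frac{(y-x)^2}{2(2-t)}.
\]
For $x=0$ and $t<1$, there are two opposite minimizers. Hence $H^*=(u-u^*)^2/2$ jumps across this segment, and is not even a sum of continuous squares. For $t=0$ and $0<x\leq1$, the symmetries of the cosine place the minimizer in $[0,\pi]$. It is the only root there of $y-2\sin y=x$, and this root is simple. So $(0,x)$ is regular, as is $(0,-x)$. By~(ii), $\Gamma=\{(0,0)\}$. Outside this single point, some optimal Hamiltonian is a sum of two $C^\infty$ squares, and by Proposition~\ref{prop:p} one square is not enough.

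\subsection{Case 2: Saturated Controls}

When the control saturates, $H_V$ typically vanishes to first order on $\partial\cU$, so the constraints defining $\cU$ must appear as weights. We now take $\mu_0$ finitely supported, as in the numerical formulation of~\cite{bcrb}.

\begin{theorem}\label{thm:sat}
Assume that:

\noindent$\bullet$ the data satisfy \textnormal{(A$_{s+2}$)} and \textnormal{(B)};

\noindent$\bullet$ $\cU=\{u\mid c_1(u)\geq0,\dots,c_m(u)\geq0\}$, where the $c_i$ are concave and $C^\infty$, and the gradients of the active constraints are linearly independent at each point of $\cU$.

\noindent Then there is an open set $\cG\subset\Rr^d$, whose complement has measure zero, with the following property. If $S$ is a finite subset of $\cG$, there is an optimal subsolution $V\in C^{1,1}_{\rm loc}(Z)$ such that $V-M$ is $C^\infty$ in~$x$ and
\[
H_V=\sum_{j=0}^{d+p}w_j^2+\sum_{i=1}^mc_i(u)\,\sigma_i^2\qquad\text{on }Z\times\cU.
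\]
The derivatives of $w_j$ and $\sigma_i$ in $(x,u)$ up to order $s$ exist and are continuous on $Z\times\cU$. The $w_j$ are locally Lipschitz, and the $\sigma_i$ are $\frac12$-H\"older.
\end{theorem}

The assumptions bear on the data only, and they cover boxes, balls and their products. The control may touch $\partial\cU$ on an arbitrary set of times, and strict complementarity is not required. Near $K$, the proof uses a quadratic verification function and a Riccati inequality, as in the sufficient conditions of Maurer and Pickenhain~\cite{mp}. Solvability of the inequality is a hypothesis there, whereas we prove it for almost every initial state. The closest analogue in polynomial optimization is Nie's theorem on generic finite convergence of Lasserre's hierarchy~\cite{nie}.

The next example shows that the weights are necessary, and that the regularity in time is optimal.

\textit{Example~2:} Let $d=p=1$, $T=2$, $c_1=1-u^2$, $f=u$, $L=(u-t)^2$ and $M=0$. Then $V^*=\int_t^2(\tau-1)_+^2\dd\tau$, and from any initial state the optimal trajectory $\bar x$ has control $\min(t,1)$. An optimal $C^1$ subsolution touches $V^*$ from below along $\bar x$, so
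\[
H_V(t,\bar x(t),u)=(u-t)^2-(t-1)_+^2.
\]
Suppose that $H_V=|w|^2+(1-u^2)|\sigma|^2$, where $w$ and $\sigma$ are vector-valued and $C^1$ in $u$. Differentiating at $u=1$ gives $|\sigma(t,\bar x(t),1)|=\sqrt{t-1}$ for $t\geq1$. Hence $\sigma$ is non-zero and no better than $\frac12$-H\"older. Next, $w$ vanishes on the curve $(t,\bar x(t),\min(t,1))$, whose one-sided tangents at $t=1$ are $(1,1,1)$ and $(1,1,0)$. If $w$ were $C^1$, then $\partial_uw$ would vanish at this corner. The identity at $(1,\bar x(1))$ would then read $(1-u)^2=o((1-u)^2)$, which is false.

\section{Convergence of the Subsampled Problem}
\label{sampling}

Let $\cX$ be a closed ball containing all trajectories from $\{0\}\times S$. The set $E:=[0,T]\times\cX\times\cU$ has dimension $\bar d:=1+d+p$. For an integer $s>\bar d/2$, the Sobolev space $\cH:=W^{s,2}(E)$ is an RKHS. We parameterize $V=M+\theta$, with $\theta$ in $\cF:=\{\theta\in W^{s+1,2}([0,T]\times\cX)\mid\theta(T,\cdot)=0\}$. Given samples $z_1,\dots,z_n\in E$ with fill distance $h:=\max_{z\in E}\min_i|z-z_i|$, let
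\begin{align*}
v_n:=\sup_{\theta\in\cF,\ \cA\succeq0}\ &\int\big(M+\theta(0,\cdot)\big)\dd\mu_0-\lambda\big(1+\|\theta\|_\cF^2+\Tr\cA\big)\\
\text{such that }\ &H_{M+\theta}(z_i)=\langle\Phi(z_i),\cA\Phi(z_i)\rangle,\quad i=1,\dots,n.
\end{align*}
Up to a constant in the objective, this is the subsampled problem of~\cite{bcrb} with a non-parametric value function.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume that $(0,x)$ is regular for all $x\in S$. There are constants $h_0,C_0,C_1>0$, independent of the samples, such that for $h\leq h_0$ and $\lambda\geq C_0h^{s-\bar d/2}$,
\[
v^*-C_1\lambda\leq v_n\leq v^*.
\]
\end{corollary}

\begin{proof}
We follow the argument of~\cite{rmb}. For the lower bound, take $\theta=V-M$ and $\cA=\sum_jw_j\otimes w_j$, with $V$ and $w_j$ from Theorem~\ref{thm:main}.

For the upper bound, let $(\theta,\cA)$ be feasible with $\Tr\cA<\infty$, and let $e:=H_{M+\theta}-\langle\Phi,\cA\Phi\rangle$. Since $\cH$ is an algebra, diagonalizing $\cA$ gives $\|e\|_\cH\leq C(1+\|\theta\|_\cF^2+\Tr\cA)$. On a bounded domain with an interior cone condition, a function of $W^{s,2}$ that vanishes at the samples satisfies $\|e\|_\infty\leq Ch^{s-\bar d/2}\|e\|_\cH$ for $h\leq h_0$~\cite[Theorem~11.32]{wendland}. Integrating $H_{M+\theta}\geq-\|e\|_\infty$ along trajectories gives $M+\theta(0,\cdot)\leq V^*(0,\cdot)+T\|e\|_\infty$ on $S$. The penalty absorbs the last term if $C_0$ is large enough.
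\end{proof}

With quasi-uniform samples, $v_n$ is thus a lower bound on $v^*$ with error $O(n^{1/2-s/\bar d})$. The exponent depends on the smoothness of the data, even though $V^*$ may be only Lipschitz.

\section*{Conclusion}

Exact SoS representations in optimal control do not require a smooth value function. A shock that the optimal trajectories avoid costs one square. Saturation costs regularity in time, but for almost every initial state it costs none in the state or the control. Our results have three limits. The norms of the squares are not estimated, and they may blow up as $S$ approaches a shock. The saturated case is treated only for finitely many initial states. Finally, Theorems~\ref{thm:main} and~\ref{thm:sat} keep the strong convexity assumption of~\cite{bcrb}, so they do not cover bang-bang problems.

\appendix

\section{Proof of Theorem~\ref{thm:glue}}

Replacing $V$ by $V-M$ and $L$ by $L+\nabla M^\top f$ preserves the Hamiltonians, the optimal trajectories and our assumptions. \textit{We therefore take $M=0$ in all the appendices.} We start with two smoothing lemmas, which adapt standard arguments so as to preserve the terminal condition.

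\begin{lemma}\label{lem:moll}
Let $W$ and $r$ be Lipschitz on $Z$, with $r$ bounded, $W(T,\cdot)\in C_c^\infty(\Rr^d)$ and $H_W\geq r$ almost everywhere. For each $\e>0$, there is $W^\e\in C^\infty(Z)$ such that
\[
W^\e(T,\cdot)=W(T,\cdot),\qquad|W^\e-W|\leq\e,\qquad H_{W^\e}\geq r-\e.
\]
The Lipschitz constant of $W^\e$ is bounded independently of $\e$.
\end{lemma}

\begin{proof}
For $t>T$, extend $f$, $L$ and $r$ by their values at $T$, and $W$ by $W(T,x)+C(t-T)$. If $C$ is large, $H_W\geq r$ still holds. Let $\widetilde W(t,x)$ be the average of $W(t+\tau,x+\xi)$ against a smooth probability density supported in $\{0\leq\tau\leq\delta,\ |\xi|\leq\delta\}$. Since $W$, $f$, $L$ and $r$ are Lipschitz, we have $\widetilde W-W=O(\delta)$ and $H_{\widetilde W}\geq r-O(\delta)$, uniformly. The function $W(T,\cdot)-\widetilde W(T,\cdot)$ is smooth, and is $O(\delta)$ in $C^1$ norm. Add it to $\widetilde W$ and take $\delta$ small.
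\end{proof}

\begin{lemma}\label{lem:patch}
Let $r\geq0$ be bounded and Lipschitz, with zero set $K$. Let $V_1$ be Lipschitz on $Z$ and $C^1$ on an open set $\cO$, with $V_1(T,\cdot)=0$ and $H_{V_1}\geq r$ almost everywhere. Let $Z':=\cO\cup(Z\setminus K)$. There are a subsolution $V$ and $\chi_0\in C^\infty(Z',[0,1])$ such that:

\noindent$\bullet$ $\chi_0$ vanishes near $Z'\setminus\cO$, and $V-\chi_0V_1\in C^\infty(Z')$;

\noindent$\bullet$ $V=V_1$ on $K$, and near $K\cap\cO$ we have $\chi_0=1$ and $V=V_1$;

\noindent$\bullet$ $H_V\geq\chi_0(H_{V_1}-r)+r/2$ on $Z'\times\cU$.
\end{lemma}

\begin{proof}
Take a smooth, locally finite partition of unity $(\chi_k)_{k\geq0}$ on $Z'$, with $\supp\chi_0\subset\cO$ and $\chi_k\in C_c^\infty(Z\setminus K)$ for $k\geq1$. By local finiteness, $\chi_0=1$ near $K\cap\cO$. For $k\geq1$, choose $\e_k>0$ such that
\[
\e_k\|\chi_k\|_{C^1}\leq2^{-k},\qquad\e_k\big(1+\sup|\partial_t\chi_k+\nabla\chi_k^\top f|\big)\leq2^{-k-1}\min_{\supp\chi_k}r.
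\]
Using Lemma~\ref{lem:moll}, set $V:=V_1+\sum_{k\geq1}\chi_k(V_1^{\e_k}-V_1)$. The partial sums converge uniformly and have bounded Lipschitz constants, so $V$ is Lipschitz. It vanishes at $t=T$ and equals $V_1$ on $K$. On $Z'$, we have $V=\chi_0V_1+\sum_{k\geq1}\chi_kV_1^{\e_k}$, and
\begin{align*}
H_V&=\chi_0H_{V_1}+\sum_{k\geq1}\chi_kH_{V_1^{\e_k}}+\sum_{k\geq1}(V_1^{\e_k}-V_1)(\partial_t\chi_k+\nabla\chi_k^\top f)\\
&\geq\chi_0H_{V_1}+(1-\chi_0)r-r/2.
\end{align*}
Finally, the derivatives of $V$ and $V_1$ agree almost everywhere on $K$, so $V$ is a subsolution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
\textit{Step 1: separating a point from $K$.} Let $z\in Z\setminus K$. We build a bounded Lipschitz function $W\in C^\infty(Z)$ such that
\begin{equation}\label{sep}
H_W\geq0,\qquad W\geq V^*\text{ on }K,\qquad W(z)<V^*(z).
\end{equation}
Take $\varphi\in C_c^\infty(Z\setminus K)$ with $0\leq\varphi\leq1$ and $\varphi(z)=1$. By the definition of $K$, there is $\gamma>0$ such that every trajectory from $\{0\}\times S$ that meets $\supp\varphi$ is suboptimal by at least $\gamma$. Let $\delta:=\gamma/(T+1)$, and let $\widetilde V\leq V^*$ be the value function for the running cost $L-\delta\varphi$ and the terminal cost $-\delta\varphi(T,\cdot)$.

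The perturbation lowers the cost of a trajectory by at most $\gamma$, and only if it meets $\supp\varphi$. Hence $\widetilde V=V^*$ on $\{0\}\times S$. Also $H_{\widetilde V}\geq\delta\varphi\geq0$ almost everywhere, so the argument for~\eqref{contact} gives $\widetilde V=V^*$ on $K$. Since $f$ is bounded, the costs of all trajectories from $z$ decrease by at least a fixed positive amount, so $\widetilde V(z)<V^*(z)$. Apply Lemma~\ref{lem:moll} with $r=0$. Then $W:=\widetilde V^\e+\e(1+t)$ satisfies~\eqref{sep} for small $\e$.

\textit{Step 2: a strict subsolution that is flat against $V^*$.} Choose functions $(W_n)_{n\geq1}$ as in Step~1 such that the open sets $\{V^*>W_n\}$ cover $Z\setminus K$, and put $D_n:=V^*-W_n$. Let $(\cO_n)$ be an exhaustion of $\cO$ by compact sets. Let $b_n\geq1$ bound the Lipschitz constant of $D_n$, the $C^{\min(n,s+1)}$ norm of $D_n$ on $\cO_n$, and the $C^{\min(n,s)}$ norm of $H_{W_n}$ on $\cO_n\times\cU$. The weights $\omega_n:=e^{-n-b_n}/(2T)$ satisfy
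\begin{equation}\label{weights}
\sum_n\omega_n\leq\frac1{2T},\qquad\sum_n\omega_n^\eta b_n^k<\infty\quad\text{for all }\eta>0\text{ and }k\geq0.
\end{equation}
Let $\beta(\tau):=e^{-1/\tau}$ for $\tau>0$ and $\beta(\tau):=0$ otherwise. Then $0\leq\beta'\leq1$, and $|\beta^{(j)}|\leq C_{j,\eta}\beta^{1-\eta}$ for all $j\geq0$ and $\eta\in(0,1)$. Define
\[
\Psi:=\sum_n\omega_n\beta(D_n),\qquad V_1:=V^*-(T-t)\Psi.
\]
By~\eqref{weights}, both functions are bounded and Lipschitz on $Z$, and $C^{s+1}$ on $\cO$. The zero set of $\Psi$ is $K$. Since $\partial_tD_n+\nabla D_n^\top f=H^*-H_{W_n}$, we have $H_{V_1}=aH^*+F$ almost everywhere, and everywhere on $\cO\times\cU$, where
\[
a:=1-(T-t)\sum_n\omega_n\beta'(D_n),\qquad F:=\Psi+(T-t)\sum_n\omega_n\beta'(D_n)H_{W_n}.
\]
These two functions are $C^s$ on $\cO\times\cU$. They satisfy $\frac12\leq a\leq1$ and $F\geq\Psi$, and on $K$ we have $a=1$ and $F=0$.

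\textit{Step 3: $\sqrt F$ is $C^s$ on $\cO\times\cU$.} Fix a compact subset of $\cO\times\cU$ and an integer $1\leq k\leq s$. Since $\omega_n\beta(D_n)\leq\Psi\leq F$, we have on this subset, for $|\alpha|\leq k$,
\[
|\partial^\alpha F|\leq C\sum_n\omega_nb_n^{k+1}\beta(D_n)^{1-\eta}\leq CF^{1-\eta}\sum_n\omega_n^\eta b_n^{k+1}\leq C'F^{1-\eta}.
\]
Where $F>0$, a derivative of $\sqrt F$ of order at most $k$ is a linear combination of terms $F^{1/2-j}\prod_{i=1}^j\partial^{\alpha_i}F$ with $j\leq k$. With $\eta=1/(4k)$, it is $O(F^{1/4})$, so it extends continuously by zero to $\{F=0\}$. By the mean value theorem and induction on the order, these extensions are the derivatives of~$\sqrt F$.

\textit{Step 4: smoothing away from $K$.} We have $H_{V_1}\geq\Psi$, so Lemma~\ref{lem:patch} applies with $r=\Psi$. The resulting $V$ is $C^{s+1}$ on $Z'$. It equals $V^*$ on $K$, so it is optimal. Let $\chi:=\chi_0\sqrt a$. Since $H^*\geq0$ on $\cO\times\cU$,
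\[
H_V-\chi^2H^*\geq(\chi_0-\chi_0^2)aH^*+\chi_0(F-\Psi)+\Psi/2\geq\Psi/2.
\]
The left-hand side is $C^s$ on $Z'\times\cU$. It is positive outside $K$, and equals $F$ near $K\cap\cO$. Its square root $w_0$ is therefore $C^s$.
\end{proof}

\section{Extremals and Regular Points}
\label{app:ext}

From now on we assume (A$_{s+2}$) and (B). Let $\hat u(t,x,\pi)$ be the minimizer of $L+\pi^\top f$ over $\cU$. By strong convexity, $\hat u$ is locally Lipschitz. By the implicit function theorem, it is $C^{s+1}$ where it lies in $\Int\cU$. The \textit{extremal} with \textit{label} $y\in\Rr^d$ is the solution $(X,P,U)(\cdot,y)$ on $[0,T]$ of
\begin{equation}\label{ham}
\dot X=f,\qquad\dot P=-\nabla_xL-(\partial_xf)^\top P,\qquad U=\hat u(t,X,P),
\end{equation}
with $X(T,y)=y$ and $P(T,y)=0$, the data being evaluated at $(t,X,U)$. Let $J(t,y)$ be its cost on $[t,T]$. All these functions are locally Lipschitz in $(t,y)$, and $X(t,y)-y$ is bounded. By Pontryagin's principle, every optimal trajectory is an extremal. We say that $y$ is an \textit{optimal label} of $(t,x)$ if $X(t,y)=x$ and $J(t,y)=V^*(t,x)$.

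The cost of the fixed control $U(\cdot,y)$ is a $C^2$ function of the state at time $t$. Its gradient at $X(t,y)$ is $P(t,y)$, and its Hessian is locally uniformly bounded. Hence, for $x$ and $y$ in bounded sets,
\begin{equation}\label{upper}
V^*(t,x)\leq J(t,y)+P(t,y)^\top(x-X(t,y))+C|x-X(t,y)|^2.
\end{equation}

\begin{lemma}\label{lem:reg}
Let $y$ be an optimal label of $(t_0,x_0)$.
\begin{enumerate}
\item[(a)] If $(t_0,x_0)$ is regular, then $y$ is its only optimal label, $\nabla V^*(t_0,x_0)=P(t_0,y)$, and $(t,X(t,y))$ is regular for all $t\geq t_0$.
\item[(b)] If $(t_0,x_0)$ is regular and $X(t_0,\cdot)$ is differentiable at $y$, then $\partial_yX(t_0,y)$ is invertible.
\item[(c)] If $y$ is the only optimal label, then the optimal labels of $(t,x)$ tend to $y$ as $(t,x)\to(t_0,x_0)$. If in addition $U(\cdot,y)$ lies in $\Int\cU$ on $[t_0,T]$ and $\partial_yX(t_0,y)$ is invertible, then $V^*$ is $C^{s+1}$ near $(t_0,x_0)$.
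\end{enumerate}
\end{lemma}

\begin{proof}
(a) Comparing~\eqref{prox} and~\eqref{upper} gives $P(t_0,y)=\pi=\nabla V^*(t_0,x_0)$. Uniqueness for~\eqref{ham} then determines $y$. Let $\phi$ be the flow from time $t_0$ to time $t$ under the fixed control $U(\cdot,y)$, and let $I(x)$ be the running cost accumulated from $x$. Then $V^*(t,\phi(x))\geq V^*(t_0,x)-I(x)$, with equality at $x_0$. Since $I$ is $C^2$ and $\phi$ is a $C^2$ diffeomorphism, $(t,\phi(x_0))$ is regular.

(b) Suppose that $\partial_yX(t_0,y)e=0$ with $|e|=1$, and consider the labels $y+\e e$. By Fubini's theorem and dominated convergence, for almost every $\e$ the integral equations for $X$ and $J$ can be differentiated in $\e$. This gives, for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\big(\partial_\e J-P^\top\partial_\e X\big)=-(\nabla_uL+B^\top P)^\top\partial_\e U=0.
\]
The last equality holds because the curve $\e'\mapsto U(t,y+\e'e)$ stays in $\cU$ and passes through the minimizer at $\e'=\e$. Since $J$ and $P$ vanish at $T$, we get $\partial_\e J=P^\top\partial_\e X$.

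Let $\Delta X$, $\Delta P$ and $\Delta J$ be the increments at time $t_0$ between the labels $y$ and $y+\e e$, and let $\e\downarrow0$. We have $\Delta X=o(\e)$ and $\Delta P=O(\e)$. Gronwall's lemma gives $\e\leq C(|\Delta X|+|\Delta P|)$, so $|\Delta P|\geq\kappa\e$ for some $\kappa>0$. Integrating by parts,
\[
\Delta J-\pi^\top\Delta X=\int_0^\e\Delta P^\top\mathrm d(\Delta X)=\Delta P^\top\Delta X-\int_0^\e\Delta X^\top\mathrm d(\Delta P)=o(\e^2).
\]
Now combine~\eqref{prox} with~\eqref{upper} for the label $y+\e e$, at a point $x_0+\xi$ with $\xi=O(\e)$. We obtain
\[
0\leq\Delta P^\top\xi+2C|\xi|^2+o(\e^2).
\]
The choice $\xi=-\Delta P/(4C)$ gives $|\Delta P|^2=o(\e^2)$, a contradiction.

(c) Optimal labels of nearby points are bounded, and by continuity their limits are optimal labels of $(t_0,x_0)$. This proves the first claim. Under the additional assumptions, $X$ and $J$ are $C^{s+1}$ near $(t_0,y)$, and $(t,y')\mapsto(t,X(t,y'))$ has a local $C^{s+1}$ inverse. By the first claim, $V^*$ is locally the composition of $J$ with this inverse.
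\end{proof}

We also need the linearization of~\eqref{ham}. In the setting of Theorem~\ref{thm:sat}, let
\[
\ell:=L+P^\top f-\sum_i\nu_ic_i(u),
\]
where $\nu_i=\nu_i(t,y)\geq0$ are the unique multipliers such that $\nabla_u\ell=0$ and $\nu_ic_i=0$ at $(t,X,U)$. They are locally Lipschitz. Indeed, near a given $(t,y)$, only the constraints active at that point can have non-zero multipliers, and their gradients remain independent. Along an extremal with interior control, as in Theorem~\ref{thm:main}, all terms containing the $c_i$ are omitted. The second derivatives of $\ell$ below are taken in $(x,u)$, with $P$ and $\nu$ fixed. Note that $\ell_{uu}\succeq\rho I$.

Call $y$ \textit{good} if $(X,P,U,\nu)(t,\cdot)$ is differentiable at $y$ for almost every $t$. Labels with interior control are good. In the setting of Theorem~\ref{thm:sat}, almost every label is good, by the theorems of Rademacher and Fubini. Let $y$ be good, write $'$ for $\partial_y$, and let $A:=\partial_xf$. By dominated convergence, $X'$ and $P'$ exist for all $t$ and are Lipschitz in $t$. For almost every $t$,
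\begin{equation}\label{lin}
\begin{gathered}
\dot X'=AX'+BU',\qquad\dot P'=-\ell_{xx}X'-\ell_{xu}U'-A^\top P',\\
\ell_{ux}X'+\ell_{uu}U'+B^\top P'=\sum_i\nabla c_i\,\nu_i'.
\end{gathered}
\end{equation}
If $\nu_i=0$, then $\nu_i(t,\cdot)$ is minimal at $y$. If $\nu_i>0$, then $c_i(U(t,\cdot))$ vanishes near $y$. Hence, for almost every $t$,
\begin{equation}\label{compl}
\nu_i=0\ \Rightarrow\ \nu_i'=0,\qquad\qquad\nu_i>0\ \Rightarrow\ \nabla c_i^\top U'=0.
\end{equation}
In both cases $U'^\top\nabla c_i\,\nu_i'=0$, so~\eqref{lin} gives
\begin{equation}\label{jacobi}
\frac{\mathrm d}{\mathrm dt}\big(X'^\top P'\big)=-\begin{pmatrix}X'\\U'\end{pmatrix}^{\!\top}\nabla^2\ell\begin{pmatrix}X'\\U'\end{pmatrix}.
\end{equation}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:p}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A regular point of $K$ lies on an optimal trajectory with interior control. By Lemma~\ref{lem:reg}, it has an open neighborhood on which $V^*$ is $C^{s+1}$ and $u^*=\hat u(t,x,\nabla V^*)$ lies in $\Int\cU$. Let $\cO$ be the union of these neighborhoods. All its points are regular, so $\Gamma=K\setminus\cO$ is compact.

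On $\cO$, the function $u^*$ is $C^s$, and the HJB equation shows that $H^*$ and $\nabla_uH^*$ vanish at $u=u^*$. Thus~\eqref{taylor} holds on $\cO\times\cU$. Apply Theorem~\ref{thm:glue}, and let $w_1,\dots,w_p$ be the components of $\chi R^{1/2}(u-u^*)$, extended by zero. This gives the representation.

Claim~(i) follows from Lemma~\ref{lem:reg}(a). For~(iii), an optimal subsolution touches $V^*$ from below on $K$, by~\eqref{contact}. If it is $C^{1,1}$ in $x$ near a point of $K$, that point is regular.

For~(ii), we use two classical arguments. Let $y$ be an optimal label of $(0,x_0)$ with $x_0\in S$, let $t_1>0$, and put $x_1:=X(t_1,y)$. We must show that $(t_1,x_1)$ is regular.

\textit{Controllable case.} There are bounded functions $v_1,\dots,v_d$ such that the state reached from $x_0$ at time $t_1$ under the control $U(\cdot,y)+\sum_i\alpha_iv_i$ is a local $C^2$ diffeomorphism $\phi(\alpha)$ near $\alpha=0$. These controls are admissible for small $\alpha$, and their running cost $I(\alpha)$ on $[0,t_1]$ is $C^2$. We have $V^*(t_1,\phi(\alpha))\geq V^*(0,x_0)-I(\alpha)$, with equality at $\alpha=0$. So $(t_1,x_1)$ is regular.

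\textit{Analytic case.} Every optimal trajectory from $(0,x_0)$ has interior control, so it is analytic by~\eqref{ham}. Following $X(\cdot,y)$ up to $t_1$, and then any optimal trajectory from $(t_1,x_1)$, gives such a trajectory. It must coincide with $X(\cdot,y)$, so $y$ is the only optimal label of $(t_1,x_1)$.

Suppose now that $X'(t_1)e=0$. Let $(\xi,v)$ equal $(X'e,U'e)$ on $[t_1,T]$ and zero before $t_1$. This pair solves $\dot\xi=A\xi+Bv$ with $\xi(0)=0$. On all such solutions with $v$ bounded, the second variation $\int_0^T\nabla^2\ell[(\xi,v),(\xi,v)]\dd t$ is non-negative, because the optimal control is interior. By~\eqref{jacobi}, it vanishes on our pair, which is therefore a minimizer. Since $\ell_{uu}$ is invertible, the first-order conditions for this minimizer form a linear differential system for $\xi$ and its adjoint, with analytic coefficients. As $\xi$ vanishes on $[0,t_1]$, we get $e=\xi(T)=0$. Lemma~\ref{lem:reg}(c) now shows that $(t_1,x_1)$ is regular.
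\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:p}]
Write $H_V=|w|^2$ with $w$ valued in $\Rr^p$, and let $u_V:=\hat u(t,x,\nabla V)$. Define
\[
\cN:=\{(t,x)\mid t>0,\ u_V(t,x)\in\Int\cU,\ H_V(t,x,u_V(t,x))=0\}.
\]
At a point of $\cN$, $w$ vanishes at $u_V$ and $|w|^2\geq\frac\rho2|u-u_V|^2$. So the square matrix $\partial_uw$ is invertible there, and $\cN$ is open by the implicit function theorem.

The point $u_V(T,x)=\hat u(T,x,0)$ is a limit of values of optimal controls from $(t,x)$ as $t\to T$, so it lies in $\Int\cU$ for every $x$. Hence $\{x\mid(T,x)\in\cN\}$ is both open and closed. It is non-empty, because $H_V$ vanishes along the optimal trajectories from $\{0\}\times S$. It is thus equal to $\Rr^d$.

On $\cN$, the non-negative function $H_V$ is minimal at $u=u_V$, so $\nabla_xH_V=0$ there. This says that the solutions of $\dot x=f(t,x,u_V)$ in $\cN$, together with $P=\nabla V$, solve~\eqref{ham}. Let $y$ be an optimal label of a point $(t_0,x_0)$ with $t_0>0$. Consider the set of $t\in[t_0,T]$ such that $(t,X(t,y))\in\cN$ and $\nabla V(t,X(t,y))=P(t,y)$. It contains $T$. It is open, by uniqueness for~\eqref{ham}, and closed, because $U(t,y)\in\Int\cU$. So $H_V$ vanishes along the whole trajectory, and integration gives $V(t_0,x_0)=V^*(t_0,x_0)$. The case $t_0=0$ follows by continuity.
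\end{proof}

\section{Proof of Theorem~\ref{thm:sat}}

Fix a label $y$, and evaluate all coefficients along its extremal. For a symmetric matrix function $Q(t)$ and vector functions $\Lambda_i(t)\in\Rr^d$, define
\[
\cM(Q,\Lambda):=\begin{pmatrix}\dot Q+A^\top Q+QA+\ell_{xx}&N^\top\\N&\ell_{uu}\end{pmatrix},\qquad N:=\ell_{ux}+B^\top Q-\sum_i\nabla c_i\,\Lambda_i^\top.
\]
Call $y$ \textit{stable} if there are $C^\infty$ functions $Q$ and $\Lambda_i$ on $[0,T]$ such that
\[
Q(T)=0,\qquad\supp\Lambda_i\subset\{t\mid\nu_i(t,y)>0\},\qquad\cM(Q,\Lambda)\succ0\text{ on }[0,T].
\]
By compactness, the same $(Q,\Lambda)$ then works for all labels near $y$. We let $\cG$ be the set of $x_0$ such that $(0,x_0)$ is regular and its optimal label is stable.

\begin{lemma}\label{lem:ae}
Almost every point of $\Rr^d$ belongs to $\cG$.
\end{lemma}

\begin{proof}
The locally Lipschitz map $X(0,\cdot)$ sends null sets to null sets. So for almost every $x_0$, the point $(0,x_0)$ is regular and its optimal label $y$ is good. We show that $y$ is stable.

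\textit{A semi-definite solution.} By Lemma~\ref{lem:reg}(a) and~(b), $X'(t)$ is invertible for all $t\in[0,T]$. Define
\[
Q:=P'X'^{-1},\qquad\Pi:=U'X'^{-1},\qquad\Lambda_i^\top:=\nu_i'X'^{-1}.
\]
Then $Q$ is Lipschitz with $Q(T)=0$, and $\Pi$ and $\Lambda_i$ are bounded and measurable. By~\eqref{jacobi}, $X'^\top P'$ is symmetric, and hence so is $Q$. Equations~\eqref{lin} and~\eqref{compl} give $N=-\ell_{uu}\Pi$ and
\[
\dot Q+A^\top Q+QA+\ell_{xx}=-(\ell_{xu}+QB)\Pi=-N^\top\Pi=\Pi^\top\ell_{uu}\Pi.
\]
For almost every $t$, the quadratic form of $\cM(Q,\Lambda)$ at $(\xi,v)$ is therefore $\zeta^\top\ell_{uu}\zeta\geq\rho|\zeta|^2$, where $\zeta:=v-\Pi\xi$.

\textit{A definite solution.} For $\delta>0$, let $I_\delta$ be the set of times at which $0<\nu_i<\delta$ for some $i$. Its measure tends to zero with $\delta$. Let $\widetilde\Lambda_i:=\mathbf 1_{\{\nu_i\geq\delta\}}\Lambda_i$. By~\eqref{compl}, $\widetilde\Lambda=\Lambda$ almost everywhere outside~$I_\delta$. Let $\widetilde Q:=Q-a(t)I$, with $0\leq a\leq1$. The quadratic form of $\cM(\widetilde Q,\widetilde\Lambda)$ is at least
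\[
\rho|\zeta|^2-\dot a|\xi|^2-C(a+\mathbf 1_{I_\delta})|\xi|(|\xi|+|\zeta|)\ \geq\ \frac\rho2|\zeta|^2-\big(\dot a+C'(a+\mathbf 1_{I_\delta})\big)|\xi|^2,
\]
where $C$ and $C'$ do not depend on $\delta$ or $a$. Choose $a$ to solve $-\dot a=C'(a+\mathbf 1_{I_\delta})+\delta$ with $a(T)=0$. Then $0\leq a\leq e^{C'T}(C'|I_\delta|+\delta T)$, which is at most $1$ for small $\delta$. Fix such a $\delta$. The form is at least $\frac\rho2|\zeta|^2+\delta|\xi|^2$, so $\cM(\widetilde Q,\widetilde\Lambda)\succeq\kappa I$ almost everywhere, for some $\kappa>0$.

\textit{A smooth solution.} For a function $\phi$ on $[0,T]$, let $\phi_\e$ denote its even reflection at both endpoints, convolved with a smooth probability density supported in $[-\e,\e]$. Put
\[
\widehat Q(t):=-\int_t^T(\partial_t\widetilde Q)_\e\dd\tau,\qquad\widehat\Lambda_i:=(\widetilde\Lambda_i)_\e.
\]
As $\e\to0$, $\widehat Q\to\widetilde Q$ uniformly. The matrix $\cM$ is affine in $(\dot Q,Q,\Lambda)$, with coefficients continuous in $t$. Hence $\cM(\widehat Q,\widehat\Lambda)-\cM(\widetilde Q,\widetilde\Lambda)_\e\to0$ uniformly, and $\cM(\widehat Q,\widehat\Lambda)\succ0$ for small $\e$. Finally, the support of $\widehat\Lambda_i$ is within distance $\e$ of $\{\nu_i\geq\delta\}$, so it lies in $\{\nu_i>0\}$ for small $\e$.
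\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
\textit{Step 1: a representation near a stable extremal.} Let $y$ be stable, with associated $(Q,\Lambda)$. Write $\xi:=x-X(t,y)$ and $v:=u-U(t,y)$, and let $\bar f$ and $\bar L$ be the values of $f$ and $L$ along the extremal. Define
\[
q(t,x):=J+P^\top\xi+\tfrac12\xi^\top Q\xi,\qquad\tilde\sigma_i(t,x):=\sqrt{\nu_i}\Big(1+\frac{\Lambda_i^\top\xi}{2\nu_i}\Big).
\]
The quotient $\Lambda_i/\nu_i$ is set to zero outside $\supp\Lambda_i$, and is Lipschitz in $t$. We have $q\in C^{1,1}_{\rm loc}$, $q(T,\cdot)=0$, and
\[
H_q=L-\bar L+(P+Q\xi)^\top(f-\bar f)+\dot P^\top\xi+\tfrac12\xi^\top\dot Q\xi,\qquad\tilde\sigma_i^2=\nu_i+\Lambda_i^\top\xi+\frac{(\Lambda_i^\top\xi)^2}{4\nu_i}.
\]
Let $G:=H_q-\sum_ic_i(u)\tilde\sigma_i^2$. Recall that $\dot P=-\nabla_x\ell$, that $\nabla_u\ell=0$, and that $c_i(U)=0$ whenever $\nu_i$ or $\Lambda_i$ is non-zero. It follows that at $(\xi,v)=0$, the function $G$ and its gradient in $(x,u)$ vanish, and that its Hessian in $(x,u)$ is $\cM(Q,\Lambda)$. With $z:=(\xi,v)$, Taylor's formula gives
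\[
G=z^\top\widetilde Rz,\qquad\widetilde R:=\int_0^1(1-\tau)\nabla^2_{(x,u)}G\big(t,(X,U)+\tau z\big)\dd\tau,
\]
and $\widetilde R\succeq\kappa I$ for some $\kappa>0$ when $|z|$ is small. For such $z$,
\begin{equation}\label{local}
H_q=\big|\widetilde R^{1/2}z\big|^2+\sum_ic_i(u)\tilde\sigma_i^2.
\end{equation}
The function $G$ is a polynomial in $x$, $f$, $L$ and the $c_i$, with coefficients that are Lipschitz functions of $t$. So the $d+p$ components of $\widetilde R^{1/2}z$ are locally Lipschitz, and have continuous derivatives in $(x,u)$ up to order $s$. The $\tilde\sigma_i$ are affine in $x$, with coefficients that are $\frac12$-H\"older in $t$.

The minimizer of $H_q(t,x,\cdot)$ over $\cU$ is $\hat u(t,x,P+Q\xi)=U+O(|\xi|)$, so~\eqref{local} applies to it when $\xi$ is small. Hence there is $\delta_0>0$ such that
\begin{equation}\label{tube}
H_q\geq\kappa|\xi|^2\qquad\text{for }|\xi|\leq\delta_0\text{ and all }u\in\cU.
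\end{equation}
For fixed $(Q,\Lambda)$, the Hessian of $G$ is jointly continuous in $(t,x,u,y)$. So $\kappa$ and $\delta_0$ can be chosen uniformly for the labels near $y$.

\textit{Step 2: $\cG$ is open.} Let $x_0\in\cG$ have label $y$, and let $x_1$ and $x$ be close to $x_0$. By Lemma~\ref{lem:reg}(c), the optimal labels of $(0,x_1)$ and $(0,x)$ are close to $y$, and in particular stable. Let $q$ be the function of Step~1 for an optimal label of $(0,x_1)$. An optimal trajectory from $(0,x)$ stays in the corresponding tube~\eqref{tube}. Integrating $H_q$ along it gives $V^*(0,x)\geq q(0,x)$, and equality holds at $x=x_1$. So $(0,x_1)$ is regular and $x_1\in\cG$. With Lemma~\ref{lem:ae}, this proves the claims on $\cG$.

\textit{Step 3: a global subsolution.} Let $S\subset\cG$ be finite. The optimal trajectories from $\{0\}\times S$ have disjoint graphs. Indeed, at a common point they would have the same costate, by Lemma~\ref{lem:reg}(a), and would then coincide. Shrink $\delta_0$ so that their tubes are disjoint, and define $q$ and $\xi$ in each tube as in Step~1.

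By Lemma~\ref{lem:reg}(a) and~(c) and compactness, there is $\delta\in(0,\delta_0)$ such that every optimal trajectory from a point with $|\xi|\leq\delta$ stays in $\{|\xi|\leq\delta_0\}$. Integrating~\eqref{tube} along it gives $V^*-q\geq\kappa\int_t^T|\xi(\tau)|^2\dd\tau$ at its starting point. Since $\dot\xi$ is bounded, there is $\eta>0$ such that
\[
V^*-q\geq\eta(T-t)\qquad\text{for }\delta/2\leq|\xi|\leq\delta.
\]
We may also integrate $H_q$ along the trajectory driven by the fixed control $U(\cdot,y)$. Since $H_q$ is locally Lipschitz and vanishes at $z=0$, Gronwall's lemma gives
\[
V^*-q\leq C(T-t)|\xi|\qquad\text{for }|\xi|\leq\delta.
\]
Let $W:=V^*-\eta(T-t)$, so that $H_W\geq\eta$ almost everywhere. Set $V_1:=\max(q,W)$ where $|\xi|\leq\delta$, and $V_1:=W$ elsewhere. By the first estimate, $V_1=W$ for $\delta/2\leq|\xi|\leq\delta$, so $V_1$ is Lipschitz. By the second, $V_1=q$ on an open neighborhood $\cO$ of $K$. Moreover $V_1(T,\cdot)=0$, and almost everywhere
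\[
H_{V_1}\geq r:=\min\big(\eta,\ \kappa\operatorname{dist}(\cdot,K)^2\big).
\]
Lemma~\ref{lem:patch} applies with $Z'=Z$. It gives a subsolution $V$ such that $V-\chi_0q\in C^\infty(Z)$, $V=q$ near $K$, and $H_V\geq r/2$. This $V$ has the stated regularity, and it is optimal because $q=V^*$ on $K$.

\textit{Step 4: the global representation.} Let $\widehat K\subset Z\times\cU$ be the compact set where $z=0$. The function $H_V$ is positive outside $\widehat K$. For $(t,x)\notin K$, this follows from $H_V\geq r/2$. For $(t,x)\in K$, it follows from strict convexity in $u$. Take a neighborhood of $\widehat K$ on which $V=q$ and~\eqref{local} holds. Let $\vartheta$ be a smooth function equal to $0$ near $\widehat K$, and to $\pi/2$ outside a compact subset of this neighborhood. Then
\[
H_V=\big(\sin\vartheta\,\sqrt{H_V}\big)^2+\big|\cos\vartheta\,\widetilde R^{1/2}z\big|^2+\sum_ic_i(u)\,(\cos\vartheta\,\tilde\sigma_i)^2
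\]
on $Z\times\cU$, and each function being squared has the stated regularity.
\end{proof}

\end{document}
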